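# Optimal Regret for Population-Level Treatment Rules on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner uses a pilot experiment on $n$ networked units to choose a rule that distributes at most $B$ treatments among $J$ target units. The rule selects one of $Q$ feasible allocations, and its decision sets have VC dimension at most $v$. Ananth (2021) bounds the regret by a multiple of $Q\sqrt{v/n}$, where $Q$ can be exponential in $J$. I determine the minimax regret, in the worst case over rule classes, jointly in $J$, $B$, $v$, $n$ and the overlap constant. I assume a known distribution of covariates and links, bounded outcomes, bounded neighborhoods, local dependence and overlap. The upper bound holds for all parameter values. When $v\ge5$, $B\ge2$ and the overlap constant is at most $1/2$, a lower bound matches it up to a factor that depends only on the neighborhood size. For fixed overlap and neighborhood size, regret falls only logarithmically until $n$ is of order $BvQ\log Q$, and at the parametric rate afterwards. Its supremum over all target sizes and budgets is of order $\min\{1,2^v/\log n\}$. Thus a pilot whose size does not depend on the target can guarantee any given accuracy. For scarce treatments, I also prove a matching lower bound in the SIR model on a network of linked pairs.

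## 1 Introduction

A health agency has 50 bed nets for a village of 100 households. A net protects both its user and the neighbors, so the agency wants a rule that looks at the whole village and returns a whole allocation. There are more than $2^{99}$ feasible allocations. How large an experiment does the agency need?

Ananth (2021, Theorems 1 and 2) shows that empirical welfare maximization (EWM) has regret of order at most
$$Q\,\Delta^{3/2}\,\frac{M}{\gamma}\sqrt{\frac vn}.$$
Here $M$ bounds the outcomes, $\Delta$ measures the size of network neighborhoods, and $\gamma$ is the overlap constant.[^1] The bound is informative only when $n$ exceeds $vQ^2$. That paper states a lower bound for a single pilot network without proof, and leaves the lower bound for its epidemic model open.

I find the exact order of the minimax regret. Let
$$n_*=\frac{\gamma n}{\Delta},\qquad u=\frac{n_*}{Bv},\qquad 
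\Psi_0=\min\left\{B,\ \frac{\log Q}{\log(e+u)},\ \frac{2^v\log Q}{\log(e+n_*)}\right\},$$
and define
$$\Psi=\begin{cases}\Psi_0,&u\le Q\log Q,\\[2pt] \sqrt{Q\log Q/u},&u>Q\log Q.\end{cases}\tag{1}$$
Under Assumptions 1–5 below, which include knowledge of the distribution of covariates and links, Theorem 1 gives regret at most $CM\Delta\Psi/J$ for a universal constant $C$. If $v\ge5$, $B\ge2$ and $\gamma\le1/2$, this is sharp up to a factor depending only on $\Delta$. When treatments are scarce and $\gamma\le1/(4\Delta^2)$, it is sharp in $\Delta$ as well, subject to divisibility conditions (Theorem 2).

The upper bound has three consequences.

1. It improves the earlier bound by a factor of order at least $\sqrt{Q/\gamma}$ at every sample size.
2. If $B\ge1/\varepsilon$, a pilot with $n_*\ge Bv(eJ/B)^{1/\varepsilon}$ gives regret at most $C\varepsilon M\Delta B/J$. Here $M\Delta B/J$ is the order of the largest possible welfare gain. The required size is polynomial in $J$ for fixed $\varepsilon$.
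3. Regret is at most $CM\Delta\,2^v/\log(e+n_*)$ for every target size and budget.

The logarithms have a simple origin. Learning which decision set contains the village reveals at most $\log Q$ nats about it on average. Placing one household in a covariate group too small for the pilot to evaluate costs about $\log u$ nats. So a rule can target only about $\log Q/\log u$ households on information that the pilot cannot check. Capping the estimation weights discards those households and no more.

Section 2 reviews related work. Sections 3–5 describe the model and the experiment. Section 6 defines the estimators, Section 7 states the results, and Section 8 illustrates them. Section 9 concludes. Proofs are in the appendix.

[^1]: I read the "3/2" printed in those theorems as an exponent, which is what their proof produces.

## 2 Literature Review

The first related literature is on statistical treatment choice. Manski (2004) proposes minimax regret for this problem. Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain the rate $\sqrt{v/n}$ without spillovers, and Zhou, Athey and Wager (2023) allow several actions. Under interference, Viviano (2025) and Zhang and Imai (2023) study rules that are applied unit by unit. Kitagawa and Wang (2023) allocate vaccines in a parametric epidemic model. Chen and You (2026) learn joint assignments from independent clusters by a model-based method.

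The closest work is Ananth (2021), from which I take the decision problem, the restriction on decision sets and both spillover models. Its revision, Ananth (2026), moves to graphon networks with unbounded degrees and measures complexity by the Natarajan dimension. The revised bounds agree in the pilot size up to logarithms but differ in the target size. I settle the dependence on the target size in the bounded-degree framework, and I do not treat graphons. A bound that grows like a power of the Natarajan dimension cannot give my results. Permuting the allocations over one fixed partition yields a class with $v=1$ and Natarajan dimension at least $\lfloor Q/2\rfloor$.

The proofs borrow from two further literatures. From statistics I use weight truncation (Ionides (2008)), coloring of dependent sums (Janson (2004)), offset symmetrization (Liang, Rakhlin and Sridharan (2015)) and Assouad's hypercube method. From theoretical computer science, Lemma 2 adapts the one-way protocol of Kremer, Nisan and Ron (1999). Lemma 6 is a disjoint-union version of the random construction of Eisenstat and Angluin (2007). The trade-off between $\log Q$ and $\log u$ parallels those in asymmetric communication complexity (Miltersen, Nisan, Safra and Wigderson (1998)).

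## 3 Setup

### 3.1 Decision Problem

The target population has $J$ units. Its state $\omega=(X,A)$ consists of their covariates and an undirected network. The state lies in a standard Borel space $\Omega$. As in Ananth (2021), its distribution $F$ is known.

For a budget $1\le B\le J$, the feasible allocations are $\mathcal T=\{T\in\{0,1\}^J:\sum_jT_j\le B\}$, and $Q=|\mathcal T|$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Standard binomial estimates give
$$Q\ge\max\{J+1,2^B\},\qquad cB\log(eJ/B)\le\log Q\le B\log(eJ/B).\tag{2}$$

A treatment rule is a measurable map $\phi:\Omega\to\mathcal T$. Its welfare is
$$W(\phi)=\mathbb E\Big[\frac1J\sum_{j=1}^JY_j(\phi(\omega))\Big].$$
I write $W(\mathbf 0)$ for the welfare from treating nobody.

### 3.2 Class of Treatment Rules

The decision sets of $\phi$ are $G_T=\phi^{-1}(T)$, for $T\in\mathcal T$. The planner chooses from a nonempty class $\Phi$.

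**Assumption 1.** *Decision sets.* Every decision set of every $\phi\in\Phi$ belongs to a countable class $\mathbb G$ of measurable sets whose VC dimension is at most $v$, where $v\ge1$.

## 4 Models of Spillover in Treatment Effects

Let $\mathcal N_j$ be the set of units within network distance $\kappa$ of $j$, including $j$ itself. Let $\Delta\ge1$ be an integer.

**Assumption 2.** *Local spillovers.* Always $|\mathcal N_j|\le\Delta$. Each unit has an exposure $\xi_j(T)$ in a standard Borel space. It is a known measurable function of $\omega$ and of the treatments in $\mathcal N_j$. For an unknown function $m$ with $|m|\le M$,
$$\mathbb E[Y_j(T)\mid\omega]=m(\xi_j(T)).$$

**Assumption 3.** *Local dependence.* For each $A$, the units can be given $\Delta$ colors so that, conditionally on $A$ and for each $T\in\mathcal T$, the exposures $\xi_j(T)$ of units of one color are mutually independent.

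An exposure is an effective treatment in the sense of Manski (2013), together with the relevant covariates. Both models of Ananth (2021) fit this form.

**Model 1: Local spillovers and exchangeability.** Here $\kappa=1$. The exposure lists the unit's covariates, its own treatment, its number of treated neighbors and its degree.

**Model 2: SIR.** Initial infection status is a covariate. An infected unit is infectious for one period and is then removed. In each period, susceptible units are infected independently. The probability for unit $j$ is its share of infected neighbors times $p(X_j)-T_jq(X_j)$, where $0\le q\le p\le1$. The outcome is 1 if the unit is still susceptible after $\kappa$ periods, and 0 otherwise. The exposure is the ball of radius $\kappa$ around $j$, marked with covariates and treatments.

In Ananth (2021), units occupy distinct sites of $\mathbb Z^d$ and are linked when their sup-distance is at most $\bar\rho$, which I take to be an integer. Color the sites by their residues modulo $1+2\kappa\bar\rho$. Units of one color then have disjoint neighborhoods. If covariates are independent given the network, one may therefore take $\Delta=(1+2\kappa\bar\rho)^d$. Finite-range dependence requires only a larger modulus. That paper states its dependence restrictions conditionally, but its proof uses finite-range independence, and this is the form I adopt.

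**Lemma 1.** *Conditioning on a decision set.* Under Assumption 3, let $V=\sum_{j\in I}1\{\xi_j(T)\in E_j\}$, where the set of units $I$ is determined by $A$. Suppose $\mathbb E[V\mid A]\le\mu$ almost surely. Then for every event $G$ of probability $p>0$ and every $\lambda>0$,
$$\mathbb E[V\mid G]\le\frac{\Delta\log(1/p)+\mu e^\lambda}{\lambda}.$$

## 5 Experiment

### 5.1 Assumptions

The pilot has $n$ units on a network that I treat as fixed. Unit $i$ has realized exposure $\tilde\xi_i$ and outcome $\tilde Y_i$. Let $\tilde\mu$ be the average of the distributions of $\tilde\xi_1,\dots,\tilde\xi_n$.

**Assumption 4.** *Pilot.* The pilot is independent of the target, and $\tilde\mu$ is known. Outcomes satisfy $|\tilde Y_i|\le M$ and $\mathbb E[\tilde Y_i\mid\tilde\xi_i]=m(\tilde\xi_i)$. The pilot units can be given $\Delta$ colors so that the pairs $(\tilde Y_i,\tilde\xi_i)$ of one color are mutually independent.

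**Assumption 5.** *Strict overlap.* For some $\gamma\in(0,1]$, almost surely
$$\mathbb P(\xi_j(T)\in E\mid A)\le\tilde\mu(E)/\gamma$$
for all $j$, all $T\in\mathcal T$ and all measurable $E$.

Assumption 5 combines the roles of stationarity and overlap in Ananth (2021). Suppose covariates have the same local distribution in both populations and are independent of pilot treatments. Then it asks that each local pattern of links and treatments possible in the target have expected pilot frequency at least $\gamma$.

### 5.2 Evaluating Performance

An *environment* $\mathcal E$ specifies what the planner knows: $F$, $\Phi$, the exposure maps, the pilot network, and the distribution of pilot covariates and treatments. A *statistical treatment rule* $\hat\phi$ maps the pilot data into $\Phi$. Define
$$R(\mathcal E)=\inf_{\hat\phi}\sup_{\mathbb P}\ \mathbb E\Big[\sup_{\phi\in\Phi}W(\phi)-W(\hat\phi)\Big],\qquad R^*=\sup_{\mathcal E}R(\mathcal E).$$
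The supremum over $\mathbb P$ ranges over outcome distributions satisfying the assumptions. The supremum over $\mathcal E$ ranges over environments satisfying them with the given $(J,B,v,n,\Delta,\gamma,M)$.

## 6 Empirical Welfare Maximization

I use two estimators of welfare. Which one the planner maximizes depends only on known parameters.

### 6.1 Capped Estimator

Let $\mathcal N(T)$ be the set of units $j$ for which $\mathcal N_j$ contains a treated unit. It has at most $L=B\Delta$ elements. For each of the at most $2Q$ pairs $a=(T,T')$ with $T\in\mathcal T$ and $T'\in\{T,\mathbf 0\}$, define the measure
$$\mu_a(E\times G)=\mathbb E\Big[1_G(\omega)\sum_{j\in\mathcal N(T)}1\{\xi_j(T')\in E\}\Big].$$
Units outside $\mathcal N(T)$ have the same exposure under $T$ and $\mathbf 0$. Hence
$$W(\phi)-W(\mathbf 0)=\frac1J\sum_T\int m(\xi)\,\big(\mu_{(T,T)}-\mu_{(T,\mathbf 0)}\big)(d\xi\times G_T).\tag{3}$$

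By Assumption 5 and disintegration, $\mu_a(d\xi\times G)=(L/\gamma)\,w_a(\xi,G)\,\tilde\mu(d\xi)$ for a known sub-probability kernel $w_a$. It satisfies
$$\int w_a(\xi,G)\,\tilde\mu(d\xi)\le\gamma F(G).\tag{4}$$
Put $\bar F(G)=F(G)+1/Q$. For $K>1$, cap the weights at $w_a^K(\xi,G)=\min\{w_a(\xi,G),K\bar F(G)\}$, and set
$$\hat W_K(\phi)=\frac{L}{J\gamma n}\sum_{i=1}^n\tilde Y_i\sum_T\Big[w^K_{(T,T)}(\tilde\xi_i,G_T)-w^K_{(T,\mathbf 0)}(\tilde\xi_i,G_T)\Big].$$
When $K\ge Q$ the cap never binds, and $\hat W_K$ is an unbiased estimator of (3).

### 6.2 Compressed Estimator

The second estimator uses a short summary of the target that serves all rules at once.

**Lemma 2.** *Compression.* Under Assumption 1 there is a random map $\rho:\Omega\to\Omega$, independent of $\omega$ and drawn from finitely many measurable maps, with two properties.

(a) Each realization of $\rho$ takes at most $Q^{C2^v}$ values.

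(b) For each $G\in\mathbb G$ there is $G^\circ\in\mathbb G$ with $\mathbb P\big(1_G(\omega)\ne1_{G^\circ}(\rho(\omega))\big)\le2/Q^2$.

Let $Z=(\rho,A,\rho(\omega))$, which takes finitely many values. For a rule $\phi$, let $\phi^\circ(Z)$ be the first $T$ with $\rho(\omega)\in G_T^\circ$, or $\mathbf 0$ if there is none.

Let $f_{j,T,z}$ be the $\tilde\mu$-density of $\xi_j(T)$ given $Z=z$. It exists by Assumption 5. Use the same version for allocations that agree on $\mathcal N_j$. Define
$$\hat m_{j,T,z}=\frac1n\sum_{i=1}^n\tilde Y_i\min\Big\{f_{j,T,z}(\tilde\xi_i),\frac{\sqrt{n_*}}\gamma\Big\},\qquad 
\hat W^\circ(\phi)=\sum_z\mathbb P(Z=z)\,\frac1J\sum_{j=1}^J\hat m_{j,\phi^\circ(z),z}.$$

## 7 Results

Two lemmas bound the estimation errors uniformly over $\Phi$.

**Lemma 3.** Under Assumptions 1–5, for every $K>1$,
$$\mathbb E\sup_{\phi\in\Phi}\big|\hat W_K(\phi)-W(\phi)+W(\mathbf 0)\big|\le\frac{CM\Delta}J\left[1\{K<Q\}\frac{\log Q}{\log K}+\sqrt{\frac{\min\{KB,Q\}\log Q}u}+\frac{K\log Q}u\right].$$

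**Lemma 4.** Under Assumptions 1–5, if $n_*\ge2$,
$$\mathbb E\sup_{\phi\in\Phi}\big|\hat W^\circ(\phi)-W(\phi)\big|\le CM\left[\frac{\Delta\,2^v\log Q}{J\log n_*}+\frac{\Delta}{n_*^{1/4}}+\frac1Q\right].$$

The first theorem covers both spillover models.

**Theorem 1.** *Upper bound.* Under Assumptions 1–5, with $\Psi$ defined in (1),
$$R^*\le C\,\frac{M\Delta}J\,\Psi.$$
For $u>Q\log Q$, the bound is attained by EWM with uncapped weights.

The second theorem gives the matching lower bound under local spillovers and exchangeability.

**Theorem 2.** *Lower bound for Model 1.* Let $v\ge5$ and $B\ge2$. Suppose that either

(a) $\Delta=1$ and $\gamma\le1/2$; or

(b) $\Delta\ge2$, $4B\Delta\le J$, $\gamma\le1/(4\Delta^2)$, $\Delta$ divides $J$, and $2\Delta$ divides $n$.

Then some Model 1 environment satisfying Assumptions 1–5 has $R(\mathcal E)\ge cM\Delta\Psi/J$.

In case (b) the unknown effect is a pure spillover. The third theorem concerns the epidemic model.

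**Theorem 3.** *Lower bound for Model 2.* Let $v\ge5$, $2\le B\le J/8$ and $\gamma\le1/4$, and let $J$ and $n$ be even. Take $\Delta=2$, $M=1$ and any $\kappa\ge1$. There is an SIR environment satisfying Assumptions 1–5, in which both networks consist of linked pairs, with $R(\mathcal E)\ge c\Psi/J$. The bound holds even when $q$ is the only unknown.

Write $\asymp_\Delta$ for equality up to factors that depend only on $\Delta$.

**Corollary 1.** Under Assumptions 1–5:

(a) $R^*\le CM\Delta^{3/2}\sqrt{Qv/(\gamma n)}$.

(b) If $\varepsilon>0$, $B\ge1/\varepsilon$ and $n_*\ge Bv(eJ/B)^{1/\varepsilon}$, then $R^*\le C\varepsilon M\Delta B/J$.

(c) If $v\ge5$, $2\le B\le J$ and $\gamma\le1/2$, then $R^*\asymp_\Delta M\Psi/J$.

(d) Always $\sup_{J,B}R^*\le CM\Delta2^v/\log(e+n_*)$. If $v\ge5$ and $\gamma\le1/2$, then
$$\sup_{J,B}R^*\asymp_\Delta M\min\Big\{1,\frac{2^v}{\log(e+\gamma n)}\Big\}.$$

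## 8 Illustration

Return to a village with nets for half its households, so that $B=\lfloor J/2\rfloor$ and $Q\asymp2^J$. Fix $M$, $\Delta$ and $\gamma\le1/2$, and let $v\ge5$ and $J\ge4$. Corollary 1(c) gives the following orders.

| Pilot size | Minimax regret |
|---|---|
| $n\lesssim vJ^22^J$ | $\min\left\{\dfrac1{\log(e+n/(vJ))},\ \dfrac{2^v}{\log(e+n)}\right\}$ |
| $n\gtrsim vJ^22^J$ | $\sqrt{v2^J/n}$ |

The earlier bound, $2^J\sqrt{v/n}$, is informative only when $n$ exceeds $v4^J$. The table shows that regret already vanishes when $n/(vJ)\to\infty$. It also vanishes when $v$ is fixed and $n\to\infty$, however fast the village grows. On the other hand, the parametric rate describes the worst case only for exponentially large pilots.

## 9 Conclusion

For a known population distribution and bounded neighborhoods, the regret of population-level rules has a logarithmic range followed by a parametric one. The exponential number of allocations makes high precision expensive, but it does not prevent learning.

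The lower bounds are worst cases over rule classes, and a particular class may be much easier. They do not cover $B=1$ or $v\le4$. Sharpness in $\Delta$ is proved only in the range of Theorem 2(b), with a pilot network that differs from the target network. The SIR lower bound does not determine the dependence on the horizon in larger components. I make no claim about computational cost.

## Appendix

I use four standard facts. The symbol $\oplus$ denotes symmetric difference.

**(F1)** (Haussler (1995).) Let a class have VC dimension at most $w\ge1$, and let $\pi$ be a probability measure. For $0<\epsilon\le1$, the class has an $\epsilon$-net for the distance $\pi(G\oplus G')$ of size at most $e(w+1)(2e/\epsilon)^w$.

**(F2)** (Assouad (1983).) If $\mathbb G$ has VC dimension at most $v$, then the sets $\{G\in\mathbb G:\omega\in G\}$, indexed by $\omega$, have VC dimension less than $2^{v+1}$.

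**(F3)** (Dudley's bound; van der Vaart and Wellner (1996, Section 2.2).) Let $\mathcal S$ lie in a Euclidean ball of radius $\delta$ around zero. Suppose its covering number at radius $\epsilon\delta$ is at most $(e/\epsilon)^D$ for $0<\epsilon\le1$. Then $\mathbb E\sup_{t\in\mathcal S}\langle\eta,t\rangle\le C\delta\sqrt D$ for independent random signs $\eta_i$.

**(F4)** If $S=S_1+\dots+S_\Delta$, then $\mathbb Ee^S\le\prod_r(\mathbb Ee^{\Delta S_r})^{1/\Delta}$ and $\operatorname{Var}S\le\Delta\sum_r\operatorname{Var}S_r$. These follow from the Hölder and Cauchy–Schwarz inequalities.

### Proof of Lemma 1

Split $V$ by color. Fact (F4) and independence within colors give
$$\mathbb E[e^{\lambda V/\Delta}\mid A]\le\exp\{\mu(e^\lambda-1)/\Delta\}.$$
By Jensen's inequality,
$$\exp\{\lambda\mathbb E[V\mid G]/\Delta\}\le\mathbb E[e^{\lambda V/\Delta}\mid G]\le p^{-1}\exp\{\mu e^\lambda/\Delta\}.$$
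Take logarithms. ∎

### Proof of Lemma 2

By (F1), choose a finite $Q^{-2}$-net $\mathbb G_0\subset\mathbb G$ under $F$. Let $G^\circ$ be a nearest net element to $G$. Let $\Omega_0$ contain one point from each nonempty atom of the partition generated by $\mathbb G_0$.

Consider the following finite zero-sum game. The minimizer picks a map $\rho:\Omega\to\Omega_0$ that is constant on atoms and takes at most $Q^{C2^v}$ values. The maximizer picks $G\in\mathbb G_0$. The payoff is $F\{\omega:1_G(\omega)\ne1_G(\rho(\omega))\}$.

Fix a mixed strategy $\pi$ of the maximizer. Apply (F1) to the dual class in (F2), under the measure $\pi$. This gives an admissible $\rho$ such that, for every $\omega$,
$$\pi\{G:1_G(\omega)\ne1_G(\rho(\omega))\}\le Q^{-2}.$$
The value of the game is therefore at most $Q^{-2}$. By the minimax theorem, some random $\rho$ has expected payoff at most $Q^{-2}$ against every $G\in\mathbb G_0$. Adding $F(G\oplus G^\circ)\le Q^{-2}$ proves (b). ∎

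### Proof of Lemma 3

Let $\|\cdot\|$ be the $L_2(\tilde\mu)$ norm, and let $\Lambda=v\log Q$.

**Step 1: bias.** There is no bias if $K\ge Q$. Otherwise fix $a=(T,T')$ and $G$, and put $p=F(G)$. If $p=0$, no mass is removed, so assume $p>0$.

Let $E=\{\xi:w_a(\xi,G)>K\bar F(G)\}$. By (4), $\tilde\mu(E)\le\gamma/K$. By Assumption 5, the count $V=\sum_{j\in\mathcal N(T)}1\{\xi_j(T')\in E\}$ has $\mathbb E[V\mid A]\le L/K$. Lemma 1 with $\lambda=\log K$ shows that capping removes mass at most
$$\mu_a(E\times G)=p\,\mathbb E[V\mid G]\le p\,\frac{\Delta\log(1/p)+B\Delta}{\log K}.$$
Sum over the decision sets of $\phi$ and both choices of $T'$. A partition into $Q$ sets has entropy at most $\log Q$, and $B\le\log_2Q$. By (3), the bias is at most $CM\Delta\log Q/(J\log K)$, uniformly in $\phi$.

**Step 2: second moments.** Put $h_{a,G}=w^K_a(\cdot,G)/\bar F(G)$. Then $0\le h_{a,G}\le K$, and (4) gives $\|h_{a,G}\|^2\le\gamma K$.

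For a second bound, take $g\ge0$ with $\|g\|\le1$, and let $S=\sum_{j\in\mathcal N(T)}g(\xi_j(T'))$. Assumption 5 gives $\mathbb E[g(\xi_j(T'))^2\mid A]\le1/\gamma$. Hence $\mathbb E[S\mid A]\le L/\sqrt\gamma$. By (F4), $\operatorname{Var}(S\mid A)\le\Delta L/\gamma$. The Cauchy–Schwarz inequality then gives
$$\int g\,w_a(\cdot,G)\,d\tilde\mu=\frac\gamma L\mathbb E[1_GS]\le\sqrt\gamma\,\big(p+\sqrt{p/B}\big).$$
Take the supremum over $g$ and divide by $\bar F(G)\ge\max\{p,2\sqrt{p/Q}\}$. This yields $\|h_{a,G}\|\le\sqrt\gamma\,(1+\tfrac12\sqrt{Q/B})$. Combining the two bounds,
$$\|h_{a,G}\|^2\le\gamma s,\qquad s=\min\{K,3Q/B\}\ge1.$$

**Step 3: a maximal inequality.** Let $f$ range over the functions $\pm(y/M)h_{a,G}(\xi)$, and write $f_i=f(\tilde Y_i,\tilde\xi_i)$. Then $|f_i|\le K$ and $\sum_i\mathbb Ef_i^2\le n\gamma s$. For $0<\lambda\le1/K$ and a pilot color class $I$, define
$$D_I=\mathbb E\sup_f\sum_{i\in I}\big(f_i-\mathbb Ef_i-\lambda\mathbb Ef_i^2\big).$$
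Then
$$\mathbb E\sup_f\sum_{i=1}^n(f_i-\mathbb Ef_i)\le\sum_ID_I+\lambda n\gamma s.\tag{5}$$

Let $\psi(x)=x+\lambda x^2/2$. On $[-K,K]$ this function is 2-Lipschitz and vanishes at zero. The summand in $D_I$ equals
$$\psi(f_i)-\mathbb E\psi(f_i)-\tfrac\lambda2\big(f_i^2+\mathbb Ef_i^2\big).$$
Observations in $I$ are independent. Introducing an independent copy and random signs $\eta_i$ gives
$$D_I\le2\,\mathbb E\sup_f\sum_{i\in I}\Big(\eta_i\psi(f_i)-\frac\lambda2f_i^2\Big)\le2\,\mathbb E\sup_{t\in\mathcal S}\Big(\langle\eta,t\rangle-\frac\lambda8|t|^2\Big),\tag{6}$$
where $\mathcal S$ is the set of vectors $(\psi(f_i))_{i\in I}$.

Condition on the data. Since $w_a\le1$ and $\bar F\ge1/Q$,
$$|h_{a,G}(\xi)-h_{a,G'}(\xi)|^2\le2Q^4\big[w_a(\xi,G\oplus G')+w_a(\xi,\Omega)F(G\oplus G')\big].$$
Put $r_I^2=16Q^4\sum_{i\in I}\sum_aw_a(\tilde\xi_i,\Omega)$. Fix the index $a$ and the sign. The squared distance between the vectors for $G$ and $G'$ is then at most $r_I^2\,\pi(G\oplus G')$, for a probability measure $\pi$ that does not depend on $G$ or $G'$. By (F1), the logarithm of the covering number of $\mathcal S$ at radius $\epsilon r_I$ is at most $Cv\log(Q/\epsilon)$, for $0<\epsilon\le1$.

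Take a net $\mathcal S_0$ at radius $\delta_I=r_I/Q^3$, so that $\log|\mathcal S_0|\le C\Lambda$. Let $t^\circ$ be a net point nearest to $t$. Since $|t|^2\ge|t^\circ|^2/2-\delta_I^2$, the last supremum in (6) is at most
$$\max_{t\in\mathcal S_0}\Big(\langle\eta,t\rangle-\frac\lambda{16}|t|^2\Big)+\frac{\lambda\delta_I^2}8+\sup_{t\in\mathcal S}\langle\eta,t-t^\circ\rangle.$$

Each variable $U$ in the maximum satisfies $\mathbb E_\eta e^{\lambda U/8}\le1$. So the first term has mean at most $8\log|\mathcal S_0|/\lambda$. The residuals $t-t^\circ$ have norm at most $\delta_I$. Their covering number at any radius is at most $|\mathcal S_0|$ times that of $\mathcal S$. By (F3), the third term has mean at most $C\delta_I\sqrt\Lambda\le C(\Lambda/\lambda+\lambda\delta_I^2)$. Therefore
$$D_I\le C\big(\Lambda/\lambda+\lambda\,\mathbb E\delta_I^2\big).$$

By (4), $\sum_I\mathbb E\delta_I^2\le16Q^{-2}\cdot2Qn\gamma\le16n\gamma$. Substitute into (5), and take $\lambda=\min\{1/K,\sqrt{\Delta\Lambda/(n\gamma s)}\}$. This gives
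$$\mathbb E\sup_f\sum_i(f_i-\mathbb Ef_i)\le C\big(\sqrt{\Delta\Lambda n\gamma s}+\Delta\Lambda K\big).\tag{7}$$

**Step 4: conclusion.** Every rule has $\sum_T\bar F(G_T)=2$. Hence
$$\sup_\phi|\hat W_K(\phi)-\mathbb E\hat W_K(\phi)|\le\frac{4ML}{J\gamma n}\sup_f\sum_i(f_i-\mathbb Ef_i).$$
Insert (7), use $\gamma n=\Delta Bvu$, and add the bias from Step 1. ∎

### Proof of Lemma 4

By Lemma 2(b) and a union bound, $\mathbb P(\phi^\circ(Z)\ne\phi(\omega))\le2/Q$. So $W(\phi)$ is within $4M/Q$ of
$$\sum_z\mathbb P(Z=z)\frac1J\sum_j\int m\,f_{j,\phi^\circ(z),z}\,d\tilde\mu.$$

**Bias.** Fix $z$ and $T$. Let $p_z$ be the probability of $Z=z$ given the values of $\rho$ and $A$ recorded in $z$. The set $E_j=\{f_{j,T,z}>\sqrt{n_*}/\gamma\}$ has $\tilde\mu(E_j)\le\gamma/\sqrt{n_*}$. Apply Lemma 1 conditionally on $(\rho,A)$, with $\mu=J/\sqrt{n_*}$ and $e^\lambda=n_*^{1/4}$. It gives
$$\sum_j\mathbb P(\xi_j(T)\in E_j\mid Z=z)\le\frac{4\big(\Delta\log(1/p_z)+Jn_*^{-1/4}\big)}{\log n_*}.$$
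The left side bounds the mass removed by capping. The right side does not depend on $T$. By Lemma 2(a), the mean of $\log(1/p_Z)$ is at most $C2^v\log Q$. Multiplying by $M/J$ bounds the bias by the first two terms of the lemma, uniformly in $\phi$.

**Sampling error.** Fix $j$, $T$ and $z$. Let $g$ be the capped density, so that $g\le\sqrt{n_*}/\gamma$ and $\int g^2d\tilde\mu\le\sqrt{n_*}/\gamma$. Put $\lambda=n_*^{1/4}/M$ and $x_i=\pm\Delta\lambda\tilde Y_ig(\tilde\xi_i)/n$. Then $|x_i|\le1$ and $\sum_i\mathbb Ex_i^2\le\Delta$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{x_i-\mathbb Ex_i}\le\exp(\mathbb Ex_i^2)$. By (F4),
$$\mathbb E\exp\{\pm\lambda(\hat m_{j,T,z}-\mathbb E\hat m_{j,T,z})\}\le e.$$
For fixed $(j,z)$, at most $2^\Delta$ different estimators arise as $T$ varies. Hence
$$\mathbb E\max_T|\hat m_{j,T,z}-\mathbb E\hat m_{j,T,z}|\le\frac{\log(2^{\Delta+1}e)}\lambda\le\frac{3M\Delta}{n_*^{1/4}}.$$
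Average over $j$ and $z$. ∎

### Proof of Theorem 1

The class $\Phi$ is countable. Given a criterion, choose the first rule that maximizes it to within $M\Delta\Psi/J$. The regret is at most this tolerance plus twice the expected uniform error of the criterion. Also, by (3), every rule has regret at most $4M\Delta B/J$. I call this the trivial bound.

If $u>Q\log Q$, apply Lemma 3 with $K=Q$. The bracket is at most $2\sqrt{Q\log Q/u}$.

Now let $u\le Q\log Q$. It suffices to attain each term of $\Psi_0$ separately. The trivial bound gives the first.

For the second term, if $u<1$ then the term is at least $cB$, and the trivial bound applies. If $u\ge1$, apply Lemma 3 with $K=\sqrt{e+u}$. Since $B\le\log_2Q$, the bracket is at most
$$C\log Q\Big(\frac1{\log(e+u)}+u^{-1/4}\Big)\le\frac{C\log Q}{\log(e+u)}.$$

For the third term, if $n_*<(eJ/B)^8$ then the term is at least $cB$ by (2), and the trivial bound applies. Otherwise use Lemma 4. In this case
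$$n_*^{-1/4}\le\frac BJ\,n_*^{-1/8}\le\frac{C\log Q}{J\log n_*}.$$
Moreover, $n_*\le BvQ\log Q$ implies $\log(e+n_*)\le C2^v\log Q$. Hence $1/Q\le1/J\le C2^v\log Q/(J\log(e+n_*))$. All three terms in Lemma 4 therefore have the required order. ∎

### Lemmas for the Lower Bounds

The first lemma lowers the VC dimension of a family by cutting its members.

**Lemma 5.** *Cutting.* Let $H\ge2$ and $v\ge5$ be integers. Let $E_1,\dots,E_S$ be subsets of a finite set $\Omega'$, with $S\le H^{v/16}$ and $|\Omega'|\le H^{2^v/16}$. Each $E_i$ can be partitioned into at most $H$ pieces so that all the pieces, together with $\emptyset$, have VC dimension at most $v$.

**Proof.** Independently for each $i$, assign each point of $E_i$ to one of $H$ pieces, uniformly and independently. Let $D$ be the odd element of $\{v,v+1\}$.

Suppose a set of $D$ points is shattered. Each of its $2^{D-1}$ subsets with more than $D/2$ points is then the trace of a piece. Any two of these subsets intersect, so they come from different indices $i$. A given such subset lies within a single piece of a given $E_i$ with probability at most $H^{-(D-1)/2}$. These events are independent across indices. The probability that some $D$-set is shattered is therefore at most
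$$|\Omega'|^D\big(SH^{-(D-1)/2}\big)^{2^{D-1}}\le H^{2^D(1/4-5D/32)}<1.\qquad∎$$

**Lemma 6.** *Tiling.* For every sufficiently large integer $P$ and every $v\ge5$, there are a set of at least $cvP\log P$ points and a family of its subsets with two properties. The family contains $\emptyset$ and has VC dimension at most $v$. Every subset of the points is a disjoint union of $P$ members, some of which may be empty.

**Proof.** First take $v=5$, with $N=\lfloor P\log P/4\rfloor\ge P$ points. For each integer $1\le s\le\log N$, draw $N^2$ independent uniform $s$-subsets. Two draws share five points with probability at most $(\log^2N/N)^5$. There are at most $N^4\log^2N$ pairs of draws. So with probability tending to one, no two draws share five points. No 6-set is then shattered, because it would have traces of sizes six and five.

For $1\le x\le N$, define
$$s(x)=\max\Big\{1,\Big\lfloor\frac{\log N}{\log(eN/x)}\Big\rfloor\Big\}.$$
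This function is nondecreasing and is at most $\min\{x,\log N\}$. A uniform $s(x)$-subset lies in a given $x$-set with probability at least $1/N$. This is clear if $s(x)=1$. Otherwise the probability is at least $(x/(eN))^{s(x)}\ge1/N$. So, except with probability $2^Ne^{-N}$, every nonempty set $E$ contains a draw of size $s(|E|)$.

Fix an outcome with both properties. Starting from any set, repeatedly remove such a draw. Each removal lowers $\sum_{x\le|E|}1/s(x)$ by at least one. The number of removals is thus at most
$$\sum_{x=1}^N\frac1{s(x)}\le\frac2{\log N}\sum_{x=1}^N\log\frac{eN}x\le\frac{4N}{\log N}\le P.$$

For general $v$, take $\lfloor v/5\rfloor$ disjoint copies, and use unions of one member from each copy. The VC dimensions add. ∎

The next lemma builds the hard classes of rules. Split the target into $J'=J/g$ *groups* of $g$ units. Group $\ell$ has a type $x_\ell\in\{0,1,\dots,N\}$. Types are independent across groups, and each nonzero type has probability $\theta/N$. A group is *active* if its type is nonzero.

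Let $t_\ell(T)$ indicate that exactly one member of group $\ell$ is treated. Extend each $\sigma\in\{-1,1\}^N$ by $\sigma(0)=0$. The *gain* of a rule is
$$\Gamma_\sigma(\phi)=\mathbb E\sum_\ell\sigma(x_\ell)\,t_\ell(\phi).$$
Call the budget *scarce* if $J\ge8B$ and $J\ge4Bg$.

**Lemma 7.** *Hard classes.* Let $v\ge5$, $B\ge2$ and $n_*>0$. Suppose that the budget is scarce or that $g=1$. There are $N$, $\theta$ and rules $\phi_\sigma$, depending only on the types, that satisfy Assumption 1 and the following. For uniform $\sigma$ and a universal $c_1\in(0,1]$,
$$\mathbb E_\sigma\Gamma_\sigma(\phi_\sigma)\ge c_1\theta J',\qquad \theta J'\min\Big\{1,\sqrt{\frac N{\theta n_*}}\Big\}\ge c\Psi.\tag{8}$$
If the budget is scarce, every $\phi_\sigma$ always treats exactly $B$ units.

**Proof.** I use two observations. First, take families that contain $\emptyset$, have VC dimension at most $v$, and live on disjoint regions. Their union has VC dimension at most $v$, since a nonempty shattered set must lie inside one member. Second, for a scarce budget, (2) and $J/B\ge8$ give
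$$(3J/(4B))^{B/2}\ge Q^{1/4}.\tag{9}$$

**Step 1: a class attaining $c\Psi_0$ when $\Psi_0$ exceeds a large universal constant.**

Suppose first that the budget is scarce. Let $k=\lfloor c_0\Psi_0\rfloor\ge1$, for a small universal $c_0\le1/2$ chosen below. Put
$$\theta=\frac k{2J'},\qquad N=\lceil kvu\rceil\le e+n_*.$$
Divide the nonzero types into at most $k\lceil u\rceil$ blocks, each of size at most $v$. Let $\Omega'$ be the set of type vectors with at most $k$ active groups.

Given $\sigma$, classify the points of $\Omega'$ by three features:

- the set of active groups;
- the set of blocks containing their types;
- the sign $\sigma(x_\ell)$ of each active group.

The number of classes is at most $S_0=(eJ/k)^k(e\lceil u\rceil)^k2^k$. Each class is determined by its features and by $\sigma$ on at most $k$ blocks. Over all $\sigma$, there are therefore at most $S=S_02^{kv}$ distinct classes. Also $|\Omega'|\le(eJ/k)^kN^k$.

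The choice of $k$ gives
$$k\le c_0B,\qquad k\log(e+u)\le c_0\log Q,\qquad k\log N\le c_02^v\log Q.$$
By (2), it also gives $k\log(eJ/k)\le Cc_0\log(e/c_0)\log Q$. For small enough $c_0$, it follows that
$$S_0\le Q^{1/256},\qquad S\le Q^{v/256},\qquad|\Omega'|\le Q^{2^v/256}.$$
Since $B\ge1/c_0$, we may assume that $H=\lfloor Q^{1/8}\rfloor\ge\max\{2,Q^{1/16}\}$. Cut the classes into pieces by Lemma 5. For each $\sigma$, its pieces and the complement of $\Omega'$ form a partition with at most $H^{17/16}+1\le Q^{1/4}$ cells.

Give the complement of $\Omega'$ a fixed allocation of $B$ treatments. Call an allocation *suitable* for a piece if it uses exactly $B$ treatments, with one in each positive active group and none in a negative active group. Let $i\le k\le B/2$ be the number of positive active groups. By (9), the number of suitable allocations is at least
$$\binom{J-kg}{B-i}\ge\Big(\frac{3J}{4B}\Big)^{B/2}\ge Q^{1/4}.$$
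So the cells can be given distinct allocations one at a time, with each piece receiving a suitable one. This defines $\phi_\sigma$. Its nonempty decision sets are the cells, so Assumption 1 holds.

The complement of $\Omega'$ contributes zero to the gain on average over $\sigma$. On $\Omega'$, each active group contributes $1/2$ on average. Given that one group is active, Markov's inequality shows that at most $k-1$ others are active with probability at least $1/2$. The average gain is thus at least $\theta J'/4$. Finally, $N/(\theta n_*)\ge2J'/B\ge1$ and $\theta J'=k/2\ge c\Psi_0$.

If instead $g=1$ and $B>J/8$, use this construction with budget $\lfloor J/8\rfloor$. By (2), this changes $\Psi_0$ only by a universal factor.

**Step 2: a class attaining $c\min\{1,\sqrt{Q\log Q/u}\}$.**

Put $\theta=1/J'$. It suffices to obtain average gain at least $c_1$ with $NJ'\ge cBvQ\log Q$. Assume for now that $J\ge J_0$, a large universal constant.

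*Good allocations.* I first choose an integer $b\ge cB$ and a set of at least $Q/4$ *good* allocations. This set is invariant under permutations of the groups. Each good allocation has at least $b$ groups with exactly one treated member, and at least $b$ groups with none. In addition,
$$D:=\binom{J'}b\le Q^{3/4}.$$

For a scarce budget, take $b=\lfloor B/2\rfloor$. Call an allocation good if it uses exactly $B$ treatments and at least $b$ groups have exactly one. In a uniform allocation of size $B$, the expected number of treated units that share a group with another treated unit is at most $B^2g/J\le B/4$. By Markov's inequality, at least half of these allocations are good. Also $\binom JB\ge Q/2$ and $J'-B\ge b$. By (9), $\binom JB/\binom Jb\ge Q^{1/4}$, which gives the bound on $D$.

For $g=1$ and $B>J/8$, take $b=\lfloor J/16\rfloor$. Call a feasible allocation good if it treats between $b$ and $J-b$ units. For large $J$, the entropy estimates for binomial coefficients give $\sum_{i\le b}\binom Ji\le e^{0.24J}$ and $Q\ge e^{0.37J}$. The required properties follow.

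*Pools.* Let $U$ range over the $D$ sets of $b$ groups. An allocation is compatible with $(U,+)$ if every group in $U$ has exactly one treated member. It is compatible with $(U,-)$ if none of these groups has any.

Let each good allocation spread weight $1/2$ evenly over its compatible positive pairs, and weight $1/2$ over its compatible negative pairs. By symmetry, every pair receives weight at least $Q/(8D)$. So any $y$ pairs are compatible, in total, with at least $yQ/(8D)$ good allocations. By Hall's theorem, the pairs have disjoint pools of $\lfloor Q/(8D)\rfloor$ compatible allocations each.

Remove one allocation from each pool, and keep one of those removed as a default. The remaining pool size $P$ satisfies $P\ge Q/(16D)$ and $\log P\ge c\log Q$.

*Teams.* Let $r=\lceil J'/b\rceil\le D$. Order the sets $U$ randomly, and form $\lfloor D/r\rfloor\ge Db/(4J')$ consecutive teams of $r$ sets. A team fails to cover a given group with probability at most $(1-b/J')^r\le1/e$. Fix an order in which the teams cover, on average, at least half of the groups.

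Give each team its own copy of the point set in Lemma 6, and let these points be the nonzero types. Then
$$N\ge c\,\frac{Db}{J'}\,vP\log P\ge\frac{cBvQ\log Q}{J'}.$$

*Rules.* Consider a type vector with exactly one active group $\ell$. Suppose the team that owns the type $x_\ell$ covers $\ell$. Place this vector in the region of the first set $U$ in that team that contains $\ell$. The regions are disjoint and do not depend on $\sigma$. Their total probability is at least $1/(2e)$. Outside them, use the default allocation.

Given $\sigma$, partition each team's positive types into $P$ members of the family in Lemma 6. Do the same for its negative types. Divide the region of $U$ according to which member contains the active type. Give the positive parts distinct allocations from the pool of $(U,+)$, and the negative parts distinct allocations from the pool of $(U,-)$.

No allocation is used twice, so Assumption 1 follows from Lemma 6 and the first observation. On the regions, $t_\ell=1$ for the active group exactly when its sign is positive. The average gain is therefore at least $1/(4e)$.

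*Small targets.* If $J<J_0$, then $B$ and $Q$ are bounded. Take $N=v-1$. Choose allocations $T^+$ and $T^-$ with $t_1(T^+)=1$ and $t_1(T^-)=0$, both of size $B$ if the budget is scarce. Use $T^+$ when group 1 is the only active group and has positive sign. Otherwise use $T^-$. All decision sets are unions of $v$ fixed atoms, so their VC dimension is at most $v$. The average gain is at least $1/(2eJ_0)$, and $NJ'\ge cBvQ\log Q$.

**Step 3: conclusion.** If $u\le Q\log Q$ and $\Psi_0$ exceeds the constant in Step 1, use Step 1. In every other case $\Psi\le C\min\{1,\sqrt{Q\log Q/u}\}$, so Step 2 applies. ∎

### Proof of Theorem 2

Take $\Phi=\{\phi_\sigma\}$ from Lemma 7, put a uniform prior on $\sigma$, and set
$$\epsilon=\frac{c_1}5\min\Big\{1,\sqrt{\frac N{\theta n_*}}\Big\}.$$

**Step 1: a testing bound.** Suppose an environment has the following two properties.

(i) On $\Phi$, welfare equals a constant plus $\alpha\epsilon\,\Gamma_\sigma(\phi)$, for some $\alpha>0$.

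(ii) Given pilot covariates and treatments, the data depend on $\sigma$ only through independent $\pm1$ draws. Each draw is attached to a known type $x$ and has mean $\epsilon\sigma(x)$. The expected number of draws of each nonzero type is at most $4n_*\theta/N$.

Reversing $\sigma(x)$ contributes Kullback–Leibler divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ per draw of type $x$. The quantity $\mathbb E|\mathbb E[\sigma(x)\mid\text{data}]|$ is the total variation distance between the two conditional distributions of the data. By convexity of the divergence and Pinsker's inequality,
$$\mathbb E\big|\mathbb E[\sigma(x)\mid\text{data}]\big|\le\epsilon\sqrt{6n_*\theta/N}\le c_1/2.$$

The target types are independent of $\sigma$ and the data, and $0\le t_\ell\le1$. Every statistical rule therefore has expected gain at most $c_1\theta J'/2$. By (8), its average regret is at least
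$$\alpha\epsilon c_1\theta J'/2\ge c\alpha\Psi.\tag{10}$$

**Step 2: case (a).** Use $g=1$ and networks without links. Covariates are independent types. Treat each pilot unit independently with probability $\gamma\le1/2$. Untreated outcomes are zero. Treated outcomes are independent, equal to $\pm M$, and have mean $M\epsilon\sigma(x)$. Assumptions 1–5 hold, as do (i) and (ii) with $\alpha=M/J$.

**Step 3: case (b).** Use $g=\Delta$, so that the budget is scarce. Each target group is a clique whose members all have the group's type as their covariate. The pilot has $n/(2\Delta)$ cliques and $n/(2\Delta)$ stars, each on $\Delta$ units. Pilot components are independent, and the members of each share one type.

Write $(t,s)$ for a unit's own treatment and its number of treated neighbors. Assign pilot treatments independently of types, as follows.

- In a clique, treat one member with probability $4\gamma$, and otherwise nobody.
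- In a star, give the center each $(t,s)\notin\{(0,0),(0,1)\}$ with probability $2\Delta\gamma$, and otherwise treat nobody.

Since $4\Delta^2\gamma\le1$, the last event has probability at least $2\Delta\gamma$. The star centers therefore supply every $(t,s)\ne(0,1)$ at degree $\Delta-1$ with expected frequency at least $\gamma$. The cliques supply $(0,1)$ with expected frequency $2\gamma(\Delta-1)/\Delta\ge\gamma$. This verifies Assumption 5. Coloring units by their position within a component verifies the dependence conditions.

All outcomes are zero, except for units of degree $\Delta-1$ with $(t,s)=(0,1)$. Within a component of type $x$, these units share one outcome $\pm M$ with mean $M\epsilon\sigma(x)$. A target clique contains $\Delta-1$ such units if exactly one member is treated, and none otherwise. So (i) holds with $\alpha=M(\Delta-1)/J$.

A pilot clique produces a draw with probability $4\gamma$. A star can produce one only when $\Delta=2$, and then does so with probability $4\gamma$. There are $n/\Delta$ components, so (ii) holds. In both cases, (10) proves the theorem. ∎

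### Proof of Theorem 3

Use Lemma 7 with $g=1$, and take $\epsilon$ as in the preceding proof. The budget is scarce, so every rule in $\Phi$ treats exactly $B$ units.

Link units in pairs in both populations. Types are independent across units. Independently of types and of one another, units are initially infected with probability $1/2$. In each pilot pair, use each of the three nonzero treatment patterns with probability $\gamma$. Treat nobody with the remaining probability $1-3\gamma\ge\gamma$. Assumptions 1–5 hold with $\Delta=2$.

Set
$$p\equiv\frac34,\qquad q(x)=\frac14+\frac{\epsilon\sigma(x)}2.$$
Then $0\le q\le p$. Transmission can occur only in the first period, and only to a susceptible unit whose partner is infected. A unit is in this position with probability $1/4$. The rules in $\Phi$ depend only on types, so for every $\kappa\ge1$,
$$W(\phi)=\frac5{16}+\frac B{16J}+\frac\epsilon{8J}\,\Gamma_\sigma(\phi).$$
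This is property (i) with $\alpha=1/(8J)$.

The only outcomes that depend on $\sigma$ belong to treated, susceptible units with an infected partner. Such a unit escapes infection with probability $(1+\epsilon\sigma(x))/2$, independently of the others. The expected number of these units of each nonzero type is $n\cdot2\gamma\cdot\frac14\cdot\theta/N=n_*\theta/N$. So (ii) holds, and (10) gives the result. ∎

### Proof of Corollary 1

(a) The function $\sqrt x/\log(e+x)$ is increasing. For $u\le Q\log Q$, it follows that $\log Q/\log(e+u)\le\sqrt{Q\log Q/u}$. Hence $\Psi\le\sqrt{Q\log Q/u}$ for all $u$. Apply Theorem 1 and $B\log Q\le J^2$.

(b) If $u\le Q\log Q$, then (2) gives $\Psi\le\log Q/\log(e+u)\le\varepsilon B$. Otherwise $\Psi\le1\le\varepsilon B$.

(c) The environment in Theorem 2(a) is admissible for every $\Delta$. Replacing $n_*=\gamma n$ by $\gamma n/\Delta$ changes $\Psi$ by at most a factor depending on $\Delta$. This remains true across the boundary $u=Q\log Q$, near which both expressions in (1) are of constant order. Combine this with Theorem 1.

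(d) If $u\le Q\log Q$, use the third term of $\Psi_0$ and $\log Q\le J$. Otherwise put $y=u/(Q\log Q)>1$. Then $\log(e+n_*)\le C(vJ+\log y)$, and so
$$\frac{\Psi}{J}=\frac{y^{-1/2}}J\le\frac{Cv}{\log(e+n_*)}.$$
This proves the first claim. Also $R^*\le2M$. For the matching lower bound, apply (c) with $B=J\to\infty$. Then $u\to0$ and $\log Q=J\log2$, so $\Psi/J$ converges to $\log2\cdot\min\{1,2^v/\log(e+n_*)\}$. ∎
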